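\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Frank-Wolfe on Random Polytopes]{Frank-Wolfe on Random Polytopes:\\ The Exact Price of Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A conditional gradient method acquires one vertex of its domain per iteration. Using metric entropy, Vijaykumar showed that this alone forces $\Omega(d/\log d)$ iterations to reach error $O(1/d)$ on a Gaussian or spherical random polytope in $\R^d$ with $\mathrm{poly}(d)$ vertices.

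We determine the sparse programming complexity of these polytopes up to universal constants, at every accuracy $\eps$ and for every number of vertices $2d\le m\le e^{cd}$. With high probability it is $\Theta(\min\{1/\eps,d\})$. Targets inside the polytope, which are the ones seen by the entropy method, obey a different law. With $L=\log(m/d)$, the worst-case squared error of the best $k$-vertex approximation is $(1+o(1))/k$ for $k\ll\min\{d,d/L\}$, and
\[(1+o(1))\,\frac{d\log(kL/d)}{8k^2L}\qquad\text{for } d/L\ll k\ll d,\]
provided $\log m=o(d)$. We also find the exact leading term for targets within any prescribed distance of the polytope.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction \& Related Work}

The Frank-Wolfe algorithm minimizes a smooth convex function over a polytope to error $O(1/k)$ with a convex combination of $k$ vertices. On the simplex, no method with equally sparse output does better until $k$ is comparable to the dimension \cite{jaggi}. Other lower bounds, such as \cite{mirrokni,grimmer}, also rest on domains designed to be hard. One would like to know the price of sparsity on a typical domain.

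Vijaykumar \cite[Theorem 2]{vij} studied this question for the convex hull $P$ of $m$ random points on the unit sphere of $\R^d$, with a companion result for Gaussian points. Let $S(\eps)$ be the number of vertices needed to minimize every objective $z\mapsto\norm{y-z}^2$ over $P$ to within $\eps$. For $d\log^2d\lesssim m\le\mathrm{poly}(d)$, that theorem gives, with high probability,
\begin{equation}\label{eq:old}
S(\delta/d)\ge\frac{d\log(1/\delta)}{O(\log d)+\log(1/\delta)}.
\end{equation}
The proof compares the entropy of the sparse combinations with that of a ball inscribed in $P$, so it uses only targets $y\in P$. The upper bound for random polytopes is left open in \cite[Table 1]{vij}.

The closest later work is by Harks and Prochno \cite{harks}, who take $m=\lceil\lambda d\rceil$ points with $\lambda>2$ fixed. For the target $0$ and step sizes $1/(k+1)$, they show that Frank-Wolfe has squared error of order $1/k$ for $k\le d$, and $(1+o(1))/k$ for $k=o(d)$. In that setting $L=\log(m/d)$ is bounded. In a different direction, Rademacher and Shu \cite{rademacher} show that the condition measures behind linear convergence rates can be exponentially small for Gaussian polytopes.

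When $L$ is large, the difficulty begins at $k\approx d/L$. This is the scale at which a random polytope stops being neighborly \cite{donoho}. Below it, every $k$ vertices are nearly orthonormal and the argument for the simplex carries over. This paper solves the problem above that scale, including the leading constant.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
Targets & Sparsity & Optimal error, up to $1+o(1)$\\ \hline\hline
$y\in P$ or $y\in\R^d$ & $k\ll\min\{d,d/L\}$ & $1/k$\\ \hline\hline
$y\in\R^d$ & $d/L\ll k\ll d$ & $1/k$ *\\ \hline
$y\in P$ & $d/L\ll k\ll d$ & $d\log(kL/d)/(8k^2L)$ *\\ \hline
$\dist(y,P)\le\rho$ & $d/L\ll k\ll d$ & $\Phi(k,\rho)/k$ *\\ \hline
\end{tabular}
\vspace{1em}
\caption{\label{tab}Worst-case error of the best $k$-sparse solution when $m\ge2d$ and $\log m=o(d)$. The function $\Phi$ is given in \eqref{eq:Phi}. Stars mark the new results; the first row is a routine consequence of restricted isometry.}
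\end{table}

\subsection{Discussion of Results}
Table \ref{tab} collects the matching bounds of Theorems \ref{thm:lower} and \ref{thm:upper}. They improve \eqref{eq:old} in three ways. First, they give $S(\eps)\asymp\min\{1/\eps,d\}$ at all accuracies, with no logarithmic loss. Second, they hold for exponentially many vertices, with constants independent of $m$. Third, they identify the quantity that the entropy method estimates. For targets in $P$, the number of vertices required is of order
\[\min\Bigl\{d,\ \sqrt{\frac{d}{\eps L}\log\Bigl(1+\frac{L}{\eps d}\Bigr)}\Bigr\}.\]
In particular, when $m/d\to\infty$, no argument confined to targets in $P$ can give a lower bound of order $d$ at $\eps\asymp1/d$.

Both theorems come from one picture. The polytope contains a ball of radius about $\sqrt{2L/d}$, whose points can be approximated to squared error $O(d/(k^2L))$. The hardest targets are barycenters of rare groups of vertices that protrude beyond this ball. We find how far such a group can protrude, and how much the other vertices can help in approximating its barycenter.

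As in \cite{vij}, sparsity is the only resource that is counted. The lower bounds therefore apply to all the usual Frank-Wolfe variants. The upper bounds show that sparsity yields nothing stronger; they are not iteration bounds for a particular variant. Our failure probability, $e^{-\Omega(\sqrt d)}$, is larger than the one in \cite{vij}.

\section{Preliminaries}

Throughout, $v_1,\dots,v_m\in\R^d$ are independent, and are either all uniform on $S^{d-1}$ or all $N(0,I_d/d)$. We put $V=\{v_1,\dots,v_m\}$ and $P=\conv(V)$. The set of convex combinations of at most $k$ points of $V$ is $\conv_k(V)$.

\begin{definition}
For $\rho\in[0,\infty]$, the \emph{$k$-sparse error} and the \emph{sparse programming complexity} at range $\rho$ are
\begin{align*}
E_k(\rho)&=\sup_{y:\ \dist(y,P)\le\rho}\bigl\{\dist(y,\conv_k(V))^2-\dist(y,P)^2\bigr\},\\
S_\rho(\eps)&=\min\{k\ge1: E_k(\rho)\le\eps\}.
\end{align*}
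\end{definition}

Thus $S_\infty$ is the complexity $S$ of \cite{vij}, and $S_0(\eps)$ is the compressibility $c(V,\sqrt\eps)$ defined there. The error $E_k(\rho)$ is nonincreasing in $k$ and nondecreasing in $\rho$. Our baseline is Maurey's sampling argument \cite{pisier}.

\begin{lemma}\label{lem:maurey}
We have $E_k(\infty)\le\max_i\norm{v_i}^2/k$ and $E_{d+1}(\infty)=0$.
\end{lemma}
\begin{proof}
Let $x=\sum_i\lambda_iv_i$ be the point of $P$ nearest to $y$. For every $z$,
\begin{equation}\label{eq:gap}
\norm{y-z}^2-\norm{y-x}^2=\norm{z-x}^2+2\bk{y-x}{x-z}.
\end{equation}
By optimality, the inner product vanishes when $z$ is a convex combination of those $v_i$ with $\lambda_i>0$. The average $z$ of $k$ independent draws from $\lambda$ is such a point, and $\E\norm{z-x}^2\le\max_i\norm{v_i}^2/k$. The second claim is Carath\'eodory's theorem.
\end{proof}

To describe how much of Maurey's bound survives for $k>d/L$, put
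\begin{equation}\label{eq:Phi}
L=\log\frac md,\quad s=\frac{kL}{d},\quad \beta=\frac{\log s}{2s},\quad
\Phi(k,\rho)=\frac\beta4+\varphi\bigl(\rho\sqrt{k\beta}\bigr),
\end{equation}
where
\[\varphi(p)=\frac{2p}{p+\sqrt{p^2+4}},\qquad\varphi(\infty)=1.\]
The function $\varphi$ is increasing, and $p/(p+1)\le\varphi(p)\le\min\{1,p\}$. It enters through the following maximization.

\begin{lemma}\label{lem:phi}
For $0<p<\infty$, the maximum over $\alpha\in[0,1]$ of
\[Q_p(\alpha)=2p\sqrt{\alpha(1-\alpha)}-p^2\alpha\]
is $\varphi(p)$. It is attained at some $\alpha_p\in[\frac1{2(p+1)^2},\frac12]$ with $p\sqrt{\alpha_p}\le\sqrt{1-\alpha_p}$.
\end{lemma}

In the proofs we rescale the points to $X_i=\sqrt d\,v_i$, and write $X$ for a generic copy. For a unit vector $u$, the density of $\bk Xu$ is proportional to $e^{-\psi}$, where
\[\psi(h)=\frac{h^2}2\quad\text{(Gaussian)},\qquad
\psi(h)=-\frac{d-3}2\log\Bigl(1-\frac{h^2}d\Bigr)\quad\text{(spherical)}.\]
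In both cases $\psi(h)\sim h^2/2$ and $\psi'(h)\sim h$ as $d\to\infty$ with $h^2/d\to0$. The next lemma lets us treat the two models together. Both lemmas are proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:marg}
Let $u$ be a unit vector and $1\le H\le\sqrt{d/8}$.
\begin{enumerate}
\item[(i)] $\E\exp\{\psi'(H)(\bk Xu-H)\}\le Ce^{-\psi(H)}$.
\item[(ii)] $\Prob(H\le\bk Xu\le H+1/H)\ge ce^{-\psi(H)}/H$.
\item[(iii)] At any $z$ with $\norm z\ge H$, the projection of $X$ onto a two-dimensional subspace has density at most $C\exp\{-\psi(H)-(\norm z^2-H^2)/4\}$.
\end{enumerate}
\end{lemma}

\subsection{Notation}
The letters $c,C$, and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are positive and universal. In the proofs, $\eta>0$ is fixed and smaller than a suitable universal constant, and $K$ is large in terms of $\eta$. An integer $k$ is \emph{admissible} if
\[\log m\le d/K,\qquad k\le d/K,\qquad kL/d\ge K.\]
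We write $o(1)$ for a deterministic quantity that tends to $0$ as $K\to\infty$ with $\eta$ fixed, uniformly over admissible parameters. Admissibility implies $k,L\ge K^2$ and $L=o(d)$. Since $\eta$ is arbitrary, it suffices to prove the theorems with $1\pm O(\eta)$ in place of $1\pm\eta$. Appendix \ref{app:nota} lists the recurring symbols, and Appendix \ref{app:tech} states the standard tools that we quote.

\section{Lower Bounds}

Our first result is the following. The proofs of its two probabilistic lemmas are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a $K$ with the following property. If $2d\le m\le e^{d/K}$, then with probability at least $1-e^{-\sqrt d/4}$, simultaneously for all $1\le k\le d/K$ and $\rho\in[0,\infty]$,
\[kE_k(\rho)\ge\begin{cases}1-\eta&\text{if } s\le1/K,\\ (1-\eta)\,\Phi(k,\rho)&\text{if } s\ge K.\end{cases}\]
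\end{theorem}

In both cases the hard target is built from the barycenter of $n>k$ points. If $\#I=n$ and $\lambda$ is a $k$-sparse element of the probability simplex $\Delta(m)$, then
\begin{equation}\label{eq:simplex}
\norm{\lambda-\mathbf 1_I/n}^2=\norm\lambda^2-\frac2n\sum_{i\in I}\lambda_i+\frac1n\ge\frac1k-\frac1n.
\end{equation}
The task is to choose $I$ so that this distance between coefficients remains visible in $\R^d$. Fix an admissible $n$, put $s_n=nL/d$, and define $T,H,b>0$ by
\[T=(1-2\eta)\frac{d\log s_n}{2n},\qquad\psi(H)=L+T,\qquad b=\frac{\sqrt{2T}}{(1+\eta)\psi'(H)}.\]
Then $1/T=o(1)$ and $T=o(L)$, so
\begin{equation}\label{eq:Hb}
H^2=(2+o(1))L,\qquad b^2=(1+O(\eta))\frac{\log s_n}{2s_n}.
\end{equation}
Let $\pi_u$ denote the orthogonal projection onto $u^\perp$.

\begin{definition}
A finite set $A\subset\R^d$ is a \emph{cluster} with \emph{normal} $u\in S^{d-1}$ if $H\le\bk au\le H+1/H$ for all $a\in A$, and
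\[\Norm{\sum_{a\in A}\xi_a\pi_ua}\ge(1-\eta)\sqrt d\,\norm\xi\qquad\text{for all }\xi\in\R^A.\]
A finite family $(Y_i)$ \emph{leaves $A$ exposed} if $A$ has a normal $u$ such that, for all $\xi\in\R^A$ and all nonnegative $(\nu_i)$,
\begin{equation}\label{eq:exposed}
\sum_i\nu_i(H-\bk{Y_i}u)+b\Norm{\sum_a\xi_a\pi_ua+\sum_i\nu_i\pi_uY_i}
\ge(1-6\eta)\,b\sqrt d\,\norm{(\xi,\nu)}.
\end{equation}
\end{definition}

A subset of a cluster is a cluster, and a subfamily of a family that leaves $A$ exposed also leaves $A$ exposed. In a fixed direction one expects only $O(de^{-T})=o(n)$ sample points above height $H$, so clusters of size $n$ occur only in exceptional directions. Nevertheless they exist, and an independent sample is unlikely to hide a given one.

\begin{lemma}\label{lem:exist}
With probability at least $1-e^{-\eta^2d/10}$, the points $X_1,\dots,X_{\lfloor m/4\rfloor}$ contain a cluster of size $n$.
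\end{lemma}

\begin{lemma}\label{lem:exposed}
Let $A$ be a deterministic cluster of size $n$. With probability at least $1-3e^{-\sqrt d/2}$, a family of $4m$ independent copies of $X$ leaves $A$ exposed.
\end{lemma}

These lemmas cannot be combined directly, because a cluster found by searching the sample is not independent of the other points. We select the cluster so that the dependence has a favorable sign.

\begin{proposition}\label{prop:cluster}
With probability at least $1-e^{-\sqrt d/3}$, there are a set $I\subset[m]$ of size $n$ and a unit vector $u$ with the following property. If $x=\frac1n\sum_{i\in I}v_i$, $\lambda\in\Delta(m)$ and $z=\sum_i\lambda_iv_i$, then
\begin{equation}\label{eq:cone}
\bk{x-z}u+b\norm{\pi_u(x-z)}\ge(1-6\eta)\,b\,\norm{\lambda-\mathbf 1_I/n}-\frac1{H\sqrt d}.
\end{equation}
\end{proposition}

\begin{proof}
Realize $X_1,X_2,\dots$ as the successive marks of a unit-rate Poisson process on $[0,\infty)$, and let $\Pi$ be the marked process restricted to the times $[0,2m]$. A \emph{candidate} is a set of $n$ marked points whose times are at most $m/2$ and whose marks form a cluster. If $\Pi$ contains a candidate, let $A^*$ be the one with the smallest sum of times; it is almost surely unique.

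For a deterministic candidate $A$, let $F_A$ be the event that every other candidate in $\Pi\cup A$ has a larger sum of times than $A$. Let $G_A$ be the event that the marks of $\Pi$ fail to leave the marks of $A$ exposed. Under addition of points to $\Pi$, the event $F_A$ is decreasing and $G_A$ is increasing. By Lemma \ref{lem:exposed} and a Poisson tail bound, $\Prob(G_A)\le4e^{-\sqrt d/2}$. The Mecke formula and the Harris inequality (Lemma \ref{lem:poisson}) now give
\begin{align*}
&\Prob(A^*\text{ exists and }\Pi\setminus A^*\text{ does not leave it exposed})\\
&\qquad=\frac1{n!}\int\Prob(F_A\cap G_A)\,dA
\le\frac{4e^{-\sqrt d/2}}{n!}\int\Prob(F_A)\,dA\le4e^{-\sqrt d/2}.
\end{align*}
Here the integrals run over ordered candidates, against the $n$th power of the intensity of $\Pi$. The last step uses $\frac1{n!}\int\Prob(F_A)\,dA=\Prob(A^*\text{ exists})$.

Except with probability $Ce^{-cm}$, there are between $m/4$ and $m$ arrivals by time $m/2$, and at least $m$ by time $2m$. On this event the first $m$ points belong to $\Pi$ and contain every candidate in $\Pi$. Together with Lemma \ref{lem:exist}, this shows that with the stated probability some cluster $\{X_i:i\in I\}$ of size $n$ is left exposed by $(X_i)_{i\in[m]\setminus I}$. Let $u$ be the normal for which \eqref{eq:exposed} holds. The heights in the cluster lie in $[H,H+1/H]$, so
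\[\sqrt d\,\bk{x-z}u\ge\sum_{i\notin I}\lambda_i(H-\bk{X_i}u)-\frac1H.\]
Apply \eqref{eq:exposed} with $\xi_i=\lambda_i-1/n$ for $i\in I$ and $\nu_i=\lambda_i$ for $i\notin I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that $s\le1/K$. Let $n=\lceil k/\eta\rceil$ and let $x$ be the barycenter of $v_1,\dots,v_n$. For large $K$,
\[(n+k)\log\frac{em}{n+k}\le\frac{3k}\eta\Bigl(1+L+\log\frac dk\Bigr)\le c\eta^2d.\]
Restricted isometry (Lemma \ref{lem:rip}) and \eqref{eq:simplex} give $\dist(x,\conv_k(V))^2\ge(1-\eta)^3/k$, except with probability $2e^{-c\eta^2d}$.

Now suppose that $s\ge K$. Take $\alpha\in[\eta^2/8,1/2]$ and $n=\lceil k/\alpha\rceil$. This $n$ is admissible with $\eta^2K/9$ in place of $K$, so Proposition \ref{prop:cluster} applies. By \eqref{eq:Hb}, we have $b^2=(1+O(\eta))\alpha\beta$. Moreover $H^2b^2d/k\gtrsim\alpha(d/k)^2\log s$, so the last term of \eqref{eq:cone} is $o(b/\sqrt k)$. By \eqref{eq:simplex}, every $z\in\conv_k(V)$ therefore satisfies
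\[\bk{x-z}u+b\norm{\pi_u(x-z)}\ge\delta:=(1-O(\eta))\sqrt{\alpha(1-\alpha)\beta/k}.\]
For finite $\rho$, choose the target $y=x+\rho u$, which has $\dist(y,P)\le\rho$. By Cauchy--Schwarz,
\[\rho+\delta\le\bk{y-z}u+b\norm{\pi_u(y-z)}\le\sqrt{1+b^2}\,\norm{y-z}.\]
Hence $E_k(\rho)\ge(\delta^2+2\rho\delta-\rho^2b^2)/(1+b^2)$. With $p=\rho\sqrt{k\beta}$, this yields
\[kE_k(\rho)\ge(1-O(\eta))\bigl\{\alpha(1-\alpha)\beta+Q_p(\alpha)\bigr\}
\qquad\text{whenever }p\sqrt\alpha\le\sqrt{1-\alpha}.\]
The side condition makes the negative term of $Q_p$ at most half of the positive one, which allows the relative errors to be collected.

If $p\le\sqrt\beta$, take $\alpha=1/2$. The braces equal $\beta/4+p-p^2/2\ge(1-o(1))\Phi(k,\rho)$. If $\sqrt\beta<p\le1/\eta$, take $\alpha=\alpha_p$ from Lemma \ref{lem:phi}. The braces are at least $\varphi(p)$, and $\beta=o(\varphi(p))$. The case $1/\eta<p\le\infty$ follows by monotonicity in $\rho$, since $\varphi(1/\eta)\ge1-\eta$. Finally, each event used depends only on $k$ or on $n$, so a union bound over at most $2d$ events completes the proof.
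\end{proof}

\begin{rmk}
Some exponential bound on $m$ is necessary. Suppose that $V\subset S^{d-1}$ is a $\delta$-net of the sphere, as is likely once $m\ge(C/\delta)^d$. Every point of $P$ lies on a chord of the sphere, hence within $\delta$ of $\conv_2(V)$. Every proper face lies within $\delta$ of its outer unit normal. By \eqref{eq:gap}, $E_2(\infty)\le4\delta^2$.
\end{rmk}

\section{Matching Upper Bounds}

We now show that no target is harder than those constructed above. The supporting lemmas are proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there is a $K$ with the following property. If $2d\le m\le e^{d/K}$, then with probability at least $1-e^{-\sqrt d/4}$, simultaneously for all $k\ge1$ and $\rho\in[0,\infty]$, we have $kE_k(\rho)\le1+\eta$, and
\[kE_k(\rho)\le(1+\eta)\,\Phi(k,\rho)\qquad\text{if } k\le d/K\text{ and } s\ge K.\]
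\end{theorem}

The plan is to spend almost all $k$ atoms on a random rounding of the optimal weights. A small amount of weight is held back, and the remaining $o(k)$ atoms use it to correct the rounding error. The first ingredient says that a combination with small coefficients lies barely outside a ball inscribed in the polytope. Write $B$ for the Euclidean unit ball.

\begin{lemma}\label{lem:ball}
Let $k$ be admissible. There is a deterministic $R$ with $R^2=(2+o(1))L$ such that, with probability at least $1-2e^{-d}$, we have $RB\subset\conv\{X_1,\dots,X_m\}$ and
\[\Norm{\sum_i\omega_iX_i}\le R\norm\omega_1+\frac{d\log s}{2R}\Bigl((1+o(1))\norm\omega_\infty+o(1)\frac{\norm\omega_1}k\Bigr)\]
for all $\omega\in[0,\infty)^m$.
\end{lemma}

The second ingredient is deterministic. At the center of the ball, a bound of this order is the herding estimate of Chen, Welling and Smola \cite{chen}. We need it up to the boundary of the ball, where it resembles the rate for strongly convex domains \cite{garber,combettes}, although the points of the ball are not available as atoms. The proof uses a greedy expansion with prescribed coefficients, in the sense of \cite{temlyakov}.

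\begin{lemma}\label{lem:greedy}
Let $U$ be a finite set with $RB\subset\conv(U)\subset DB$, where $R>0$. For all $y\in\R^d$ and $j\ge1$,
\[\dist(y,\conv_j(U))\le(\norm y-R)_++\frac{4D^2}{Rj}.\]
\end{lemma}

The third is the martingale form of Beck--Fiala rounding \cite{beck}, which is also the flight phase of the cube method \cite{deville}. Discrepancy-based rounding has been used for approximate Carath\'eodory bounds before; see \cite{reis}.

\begin{lemma}\label{lem:round}
Fix $\lambda\in\Delta(m)$, an integer $\ell\ge1$, and two linear functionals on $\R^m$. There is a random $\mu\in\Delta(m)$, supported on at most $\ell+3$ elements of $\supp\lambda$, at which both functionals take the same values as at $\lambda$, and such that
\[\E\Norm{\sum_i(\mu_i-\lambda_i)Y_i}^2\le D^2\sum_i\lambda_i\Bigl(\frac1\ell-\lambda_i\Bigr)_+\]
for all fixed vectors $Y_i$ satisfying $\norm{\sum_i\xi_iY_i}\le D\norm\xi$ for every $4$-sparse $\xi$.
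\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:rip}, we may assume that $\norm{\sum_i\xi_iX_i}\le D\norm\xi$ for all $4$-sparse $\xi$, where $D=(1+\eta)\sqrt d$. The first claim then follows from Lemma \ref{lem:maurey}. We may also assume the conclusion of Lemma \ref{lem:ball} for every admissible $k$.

Fix such a $k$ and a target $y$. Since $\varphi$ is increasing, we may take $\rho=\dist(y,P)$. Let $x=\sum_i\lambda_iv_i$ be the point of $P$ nearest to $y$.

\emph{Choosing the weight to hold back.}
Put $j=\lceil k/\sqrt{\log s}\rceil$ and $\ell=k-j-3=(1-o(1))k$, and let
\[q_i=\min\{\ell\lambda_i,1\},\qquad\sigma=\frac1\ell\sum_iq_i(1-q_i)\in[0,1].\]
If $\sigma=0$, then $x\in\conv_\ell(V)$ and we are done. Otherwise let $\alpha$ be the point of $[\eta,1/2]$ nearest to $1-\sigma$, and define
\[\theta_i=(2\alpha-q_i)_+,\quad\omega_i=\lambda_i\theta_i=\frac{q_i\theta_i}\ell,\quad
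w=\sum_i\omega_i,\quad\tau=\sqrt{\frac{1-\alpha}{\alpha^3\log s}}=o(1).\]
Then $\theta_i\in[0,1]$, $w\le1$ and $\norm\omega_\infty\le\alpha^2/\ell$. We claim that $w>0$ and
\begin{equation}\label{eq:sigma}
\sigma\le(1+2\eta)(1-\alpha),\qquad\frac\sigma w\le(1+2\eta)\frac{1-\alpha}\alpha.
\end{equation}
The first inequality holds because $\sigma\le1-\alpha+\eta$. If $\alpha=1/2$, the second holds because $w=\sigma$. If $\alpha<1/2$, then $\sigma\ge1-\alpha$, and the second follows from the first and
\[w\ge\frac1\ell\sum_iq_i(2\alpha-q_i)\ge\sigma-(1-2\alpha)\ge\alpha.\]

\emph{Rounding.}
Let $M=\sum_i\omega_iX_i$. For $\mu\in\Delta(m)$ write
\[N_0=\sum_i(\lambda_i-\mu_i)X_i,\qquad N_1=\sum_i(\lambda_i-\mu_i)\theta_iX_i,\qquad N=N_0-\tau N_1.\]
Apply Lemma \ref{lem:round} with the constraints $\sum_i\mu_i\theta_i=w$ and $\bk NM=0$. Both $\E\norm{N_0}^2$ and $\E\norm{N_1}^2$ are at most $D^2\sigma/\ell$. Fix an outcome with $\norm{N_0}^2+\eta\norm{N_1}^2\le(1+\eta)D^2\sigma/\ell$. Since $\tau=o(1)$,
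\begin{equation}\label{eq:noise}
\max\{\norm{N_0}^2,\norm N^2\}\le(1+O(\eta))\,d\sigma/k.
\end{equation}

\emph{Correcting.}
Give $X_i$ the weight $\mu_i(1-\tau\theta_i)$. The unassigned weight is $\tau w$, and the residual is
\[Y=\sqrt d\,x-\sum_i\mu_i(1-\tau\theta_i)X_i=\tau M+N.\]
Lemma \ref{lem:ball} and $\alpha\ge\eta$ give $\norm M\le\bar M:=Rw+(1+o(1))\alpha^2d\log s/(2kR)$. As $N\perp M$, we have $\norm Y\le(\tau^2\bar M^2+\norm N^2)^{1/2}\le\tau\bar M+\norm N^2/(2\tau Rw)$. By \eqref{eq:sigma} and \eqref{eq:noise},
\begin{align*}
\norm Y-\tau wR&\le(1+O(\eta))\frac d{2kR}\Bigl(\tau\alpha^2\log s+\frac{1-\alpha}{\tau\alpha}\Bigr)\\
&=(1+O(\eta))\frac d{kR}\sqrt{\alpha(1-\alpha)\log s}.
\end{align*}
Approximate $Y/(\tau w)$ with $j$ of the $X_i$ using Lemma \ref{lem:greedy}, and give the resulting point the weight $\tau w$. The additional error is at most $4\tau wD^2/(Rj)=o(d\sqrt{\log s}/(kR))$.

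Now divide by $\sqrt d$, and put $r=\sqrt{(1-\alpha)/k}$ and $\gamma=\sqrt{\alpha\beta}=o(1)$. Since $R^2=(2+o(1))L$, the rounded point $z_0=\sum_i\mu_iv_i$ and the corrected point $z_1$ satisfy
\[\norm{z_0-x}\le(1+O(\eta))r,\qquad\norm{z_1-x}\le(1+O(\eta))\gamma r.\]
They lie in the convex hull of the same $\ell+3+j=k$ atoms. Also $\bk{y-x}{z_0-x}=0$, because $\supp\mu\subset\supp\lambda$.

\emph{Mixing.}
Let $a=\min\{r,\rho\gamma\}$ and $z=(a/r)z_0+(1-a/r)z_1\in\conv_k(V)$. Note that $\rho\gamma(r-a)=a(r-a)$. By \eqref{eq:gap}, the error of $z$ is at most $1+O(\eta)$ times
\[(a+\gamma r)^2+2a(r-a)\le\gamma^2r^2+(1+2\gamma)(2ar-a^2).\]
Here $k\gamma^2r^2=\alpha(1-\alpha)\beta\le\beta/4$, which settles the case $\rho=0$. If $\rho>0$, write $a=\rho\sqrt{\alpha'\beta}$ with $\alpha'\le\alpha$, and let $p=\rho\sqrt{k\beta}$. By Lemma \ref{lem:phi},
\[k(2ar-a^2)=2p\sqrt{\alpha'(1-\alpha)}-p^2\alpha'\le Q_p(\alpha')\le\varphi(p).\qedhere\]
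\end{proof}

\subsection*{Complexity at every accuracy}
Monotonicity in $k$ fills the window $1/K<s<K$ up to constants, so the two theorems determine the order of the complexity everywhere. The details are in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:main}
There is a universal $C$ such that, if $2d\le m\le e^{d/C}$, the following hold with probability at least $1-2e^{-\sqrt d/4}$. For all $1\le k\le d/C$ and $\rho\in[0,\infty]$,
\[E_k(\rho)\asymp\min\Bigl\{\frac1k,\ \delta_k^2+\rho\delta_k\Bigr\},\qquad\text{where }\delta_k^2=\frac{\log(1+s)}{ks}.\]
For all $\eps\in(0,1]$ and $\sqrt{L/d}\le\rho\le\infty$,
\[S_\rho(\eps)\asymp\min\Bigl\{\frac1\eps,\ d\Bigr\},\qquad
S_0(\eps)\asymp\min\Bigl\{d,\ \sqrt{\frac d{\eps L}\log\Bigl(1+\frac L{\eps d}\Bigr)}\Bigr\}.\]
\end{corollary}

Since $\sqrt{L/d}\le1$, targets of bounded norm already force $\Omega(\min\{1/\eps,d\})$ iterations. For $\eps\ge1/d$, ordinary Frank-Wolfe is therefore optimal among sparse methods, up to a constant.

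\begin{example}[Polynomially many vertices]
Let $m=d^2$ and $\eps=1/(2d)$. The bound \eqref{eq:old} is of order $d/\log d$, whereas
\[S_\infty(\eps)\asymp d,\qquad S_0(\eps)\asymp d\sqrt{\frac{\log\log d}{\log d}}.\]
Moreover, $S_0(\delta/d)$ is already of order $d$ at $\delta=\log\log d/\log d$. The bound \eqref{eq:old} reaches this order only when $\delta$ is polynomially small in $d$.
\end{example}

\section{Conclusion}
For random polytopes with up to exponentially many vertices, we have found the sparse programming complexity up to constants, and the leading term of the optimal error on both sides of $k\approx d/\log(m/d)$. Past this scale, the error for targets in the polytope decays like $1/k^2$ up to a logarithm, while nearby exterior targets keep it at $1/k$. The leading constants for $k\asymp d/\log(m/d)$ and for $k\asymp d$ are not determined here. Nor do we know whether the faster rate can be attained with only $O(k)$ calls to a linear oracle.

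\appendix

\section{Glossary of Notation}\label{app:nota}
\begin{center}
\begin{tabular}{|cp{0.62\textwidth}|}\hline
$L,\ s,\ \beta$ & $\log(m/d)$, \ $kL/d$, \ $\log s/(2s)$\\
$E_k(\rho),\ S_\rho(\eps)$ & sparse error and complexity at range $\rho$\\
$\Phi,\ \varphi$ & the error profile \eqref{eq:Phi}\\
$X_i$ & the rescaled point $\sqrt d\,v_i$\\
$\psi$ & exponent of the one-dimensional marginal of $X$\\ \hline\hline
$B,\ \Delta(m)$ & Euclidean unit ball, probability simplex\\
$\pi_u$ & orthogonal projection onto $u^\perp$\\
$a_+$ & $\max\{a,0\}$\\ \hline
\end{tabular}
\end{center}

\section{Section 2 Proofs}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:phi}}
The number $Q_p(\alpha)$ is the quadratic form of $\left(\begin{smallmatrix}0&p\\p&-p^2\end{smallmatrix}\right)$ at the unit vector $(\sqrt{1-\alpha},\sqrt\alpha)$. The top eigenvalue is $\varphi=\varphi(p)$, with eigenvector $(p,\varphi)$. Thus $\alpha_p=\varphi^2/(p^2+\varphi^2)$ and $p\sqrt{\alpha_p}=\varphi\sqrt{1-\alpha_p}$. The bounds follow from $p/(p+1)\le\varphi\le\min\{1,p\}$.\qed

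\subsection{Proof of Lemma \ref{lem:marg}}
The hypothesis forces $d\ge8$. In both models the normalizing constant of $e^{-\psi}$ lies between two universal constants, and $\psi''\ge1/2$. Integrating with the bound
\[\psi(h)\ge\psi(H)+\psi'(H)(h-H)+(h-H)^2/4\]
gives (i). On $[H,H+1/H]$ we have $h^2\le d/2$, so $\psi'(h)\le2h\le4H$ and $\psi(h)\le\psi(H)+4$. This gives (ii).

Part (iii) is immediate in the Gaussian case. In the spherical case the density is $\frac{d-2}{2\pi d}(1-\norm z^2/d)_+^{(d-4)/2}$. Now use
\[1-\norm z^2/d\le(1-H^2/d)\exp\{-(\norm z^2-H^2)/d\},\]
together with $(d-4)/2\ge d/4$ and $(1-H^2/d)^{(d-4)/2}\le2e^{-\psi(H)}$.\qed

\section{Section 3 Proofs}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:exist}}
We must find a cluster of size $n$ among $\lfloor m/4\rfloor$ points. Following a device of Frieze \cite{frieze}, we show by a second moment bound that a slightly larger cluster is not too unlikely, and then apply concentration.

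Let $n'=\lceil(1+\eta)n\rceil$ and $q=\lfloor m/(9d)\rfloor\ge e^L/10$. Since $\lceil d/n\rceil n'\le2d$, the points contain $\lceil d/n\rceil$ disjoint groups, each consisting of $n'$ blocks of $q$ points. Fix one group, with blocks $J_1,\dots,J_{n'}$, and let $Z$ be the size of its largest cluster. By independence of the groups, it suffices to show that $\Prob(Z\le n)\le e^{-\eta^2n/10}$.

Let $f_u$ be the indicator of the slab $\{H\le\bk\cdot u\le H+1/H\}$ divided by the probability of that slab. With $du$ the uniform probability measure on $S^{d-1}$, put
\[\Lambda=\int\prod_{l=1}^{n'}\Bigl(\frac1q\sum_{i\in J_l}f_u(X_i)\Bigr)du.\]
This is the likelihood ratio of the following experiment: choose $u$ uniformly, choose one index uniformly in each block, and condition the chosen points to lie in the slab. Given $u$ and their heights, the projections of these points onto $u^\perp$ are independent. They are standard Gaussian, or uniform on spheres of radius $(1-o(1))\sqrt d$. As $n'=o(d)$, Lemma \ref{lem:rip} shows that the chosen points form a cluster with probability at least $1/2$. Thus $\E[\Lambda\mathbf 1\{Z\ge n'\}]\ge1/2$, and by Cauchy--Schwarz,
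\begin{equation}\label{eq:pz}
\Prob(Z\ge n')\ge1/(4\E\Lambda^2).
\end{equation}

Put $\kappa(u,u')=\E f_u(X)f_{u'}(X)$. By independence and Minkowski's inequality in $L^{n'}(du\,du')$,
\[\E\Lambda^2=\iint\Bigl(1-\frac1q+\frac{\kappa(u,u')}q\Bigr)^{n'}du\,du'\le\Bigl(1+\frac{\norm\kappa_{n'}}q\Bigr)^{n'}.\]
Let $t=\bk u{u'}\in(-1,1)$. In the span of $u$ and $u'$, the two slabs meet in a parallelogram of area $H^{-2}(1-t^2)^{-1/2}$. Each of its points has $\bk z{u+u'}\ge2H$, and so
\[\norm z^2-H^2\ge H^2\frac{1-t}{1+t}\ge\frac{H^2(1-t)}2.\]
Parts (ii) and (iii) of Lemma \ref{lem:marg} give
\[\kappa(u,u')\le Ce^{\psi(H)}(1-t^2)^{-1/2}e^{-H^2(1-t)/8}.\]
The density of $t$ is at most $\sqrt d(1-t^2)^{(d-3)/2}$. Put $a=(d-3-n')/2$, and note that $1-t^2\le2x$ for $x=1-t$. Therefore
\begin{align*}
\Bigl(\frac{\norm\kappa_{n'}}{Ce^{\psi(H)}}\Bigr)^{n'}
&\le2\sqrt d\,\sup_{x\ge0}(2x)^ae^{-n'H^2x/8}\\
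&\le2\sqrt d\,e^{-a}\Bigl(\frac{8d}{n'H^2}\Bigr)^a\le\Bigl(\frac8{s_n}\Bigr)^a,
\end{align*}
where we used $H^2\ge L$ and $a\ge d/4$. For large $K$ we have $a/n'\ge(1-\eta)d/(2n)$. Since $\psi(H)=L+T$,
\[\frac{\norm\kappa_{n'}}q\le C\exp\Bigl\{\frac d{2n}\Bigl((1-2\eta)\log s_n-(1-\eta)\log\frac{s_n}8\Bigr)\Bigr\}=o(1).\]
By \eqref{eq:pz}, it follows that $\Prob(Z\ge n')\ge e^{-o(n)}$.

Subsets of clusters are clusters, so changing one point changes $Z$ by at most one. The event $Z\ge l$ is certified by $l$ points. Talagrand's inequality (Lemma \ref{lem:tal}) gives
\[\Prob(Z\le n)\le e^{o(n)}\exp\Bigl\{-\frac{(n'-n)^2}{4n'}\Bigr\}\le e^{-\eta^2n/10}.\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:exposed}}
We must verify \eqref{eq:exposed} for a fixed cluster $A$, a fixed normal $u$, and independent copies $Y_1,\dots,Y_{4m}$ of $X$. We first reduce this to a statement about a Gaussian matrix.

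Put $h_i=\bk{Y_i}u$. We can write $\pi_uY_i=c_i\gamma_i$, where the $\gamma_i$ are independent standard Gaussian vectors in $u^\perp$, independent of $(h_i)$. In the Gaussian model $c_i=1$, and in the spherical model $c_i=(d-h_i^2)^{1/2}/\norm{\gamma_i}$. Let $\Gamma_0:\R^n\to u^\perp$ be a further independent standard Gaussian matrix. Since $n$ and $\log m$ are $o(d)$, standard tail bounds and Lemma \ref{lem:rip} show that
\begin{equation}\label{eq:regular}
\max_i|c_i-1|\le\eta,\qquad\norm{\Gamma_0}_{\mathrm{op}}\le(1+\eta)\sqrt d,
\end{equation}
except with probability $Ce^{-c\eta^2d}$.

Choose an orthogonal map $O$ of $u^\perp$, as a measurable function of $\Gamma_0$, that takes the range of $\Gamma_0$ onto the $n$-dimensional span of $\pi_uA$. By rotation invariance,
\[\Gamma=[\Gamma_0,\ O^{-1}\gamma_1,\ \dots,\ O^{-1}\gamma_{4m}]\]
is a standard Gaussian matrix independent of $(h_i)$. Given $(\xi,\nu)$, define $\zeta=(\xi',\nu')$ by $O\Gamma_0\xi'=\sum_a\xi_a\pi_ua$ and $\nu_i'=c_i\nu_i$. On the event \eqref{eq:regular}, the definition of a cluster gives $\norm\zeta\ge(1-2\eta)\norm{(\xi,\nu)}$. On the same event, the left side of \eqref{eq:exposed} is at least
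\[b\Bigl(\norm{\Gamma\zeta}+\sum_ia_i\nu_i'\Bigr),\qquad\text{where }a_i=\min_{|x-1|\le\eta}\frac{H-h_i}{xb}.\]
By homogeneity, it now suffices to prove
\begin{equation}\label{eq:minmax}
\min_{\norm\zeta=1,\ \nu'\ge0}\Bigl\{\norm{\Gamma\zeta}+\sum_ia_i\nu_i'\Bigr\}\ge(1-4\eta)\sqrt d.
\end{equation}

The $a_i$ depend only on $(h_i)$. We apply Gordon's inequality (Lemma \ref{lem:gordon}) conditionally on $(h_i)$, and then average. The probability that \eqref{eq:minmax} fails is at most
\begin{equation}\label{eq:aux}
2\,\Prob\Bigl(\norm g-\norm{g'}-\Bigl(\sum_i(g_i''-a_i)_+^2\Bigr)^{1/2}\le(1-4\eta)\sqrt d\Bigr),
\end{equation}
where $g\in\R^{d-1}$, $g'\in\R^n$ and $g''\in\R^{4m}$ are standard Gaussian, independent of each other and of $(h_i)$. Except with probability $Ce^{-c\eta^2d}$, we have $\norm g-\norm{g'}\ge(1-2\eta)\sqrt d$.

For the remaining sum, put
\[W_i=\sqrt{2T}\,(g_i'')_++\psi'(H)(h_i-H).\]
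By the definition of $b$,
\[(g_i''-a_i)_+\le\frac{\bigl((1+\eta)b\,(g_i'')_++h_i-H\bigr)_+}{(1-\eta)b}\le\frac{(W_i)_+}{\sqrt T}.\]
The $W_i$ are independent, and Lemma \ref{lem:marg}(i) gives
\[\E e^{W_i}\le(1+e^T)\,Ce^{-L-T}\lesssim d/m.\]
In particular, $\Prob(\max_iW_i>\sqrt d)\le Cde^{-\sqrt d}$. Let $\vartheta=1/(2\sqrt d)$. For $0\le x\le\sqrt d$ we have $e^{\vartheta x^2}-1\le\vartheta x^2e^{x/2}\le8\vartheta e^x$, whence
\[\E\exp\Bigl\{\vartheta\sum_i(W_i)_+^2\mathbf 1\{W_i\le\sqrt d\}\Bigr\}\le e^{C\vartheta d}.\]
By Markov's inequality, $\sum_i(W_i)_+^2\le(C+1)d$, except with probability $e^{-\sqrt d/2}+Cde^{-\sqrt d}$. On this event $\sum_i(g_i''-a_i)_+^2\le(C+1)d/T<\eta^2d$. Inserting these estimates into \eqref{eq:aux}, and adding the probability that \eqref{eq:regular} fails, gives a total of at most $3e^{-\sqrt d/2}$.\qed

\section{Section 4 Proofs}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:ball}}
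Define $R,R_1>0$ by $\psi(R)=L-2\log L$ and $\psi(R_1)=L$. Both have square $(2+o(1))L$.

For the inclusion we use the facet count of \cite{dyer,pivovarov}, which also underlies \eqref{eq:old}. By Lemma \ref{lem:marg}(ii), $\Prob(\bk Xu\ge R)\ge cdL^2/(mR)\ge8dL/m$. If $RB$ is not contained in the convex hull, then some $d$ points span a hyperplane that bounds an open half-space of probability at least $8dL/m$ containing none of the other points. This has probability at most
\[2\binom md\Bigl(1-\frac{8dL}m\Bigr)^{m-d}\le2e^{d(L+1)-4dL}\le e^{-d}.\]

For the norm bound, put $t=\psi'(R_1)=(1+o(1))R$ and $F(u)=\sum_i(\bk{X_i}u-R_1)_+$. By Lemma \ref{lem:marg}(i), $\E e^{tF(u)}\le(1+Cd/m)^m\le e^{Cd}$. Let $\mathcal N\subset S^{d-1}$ be an $s^{-1/2}$-net with at most $(3\sqrt s)^d$ points. With probability at least $1-e^{-d}$,
\[\max_{u\in\mathcal N}F(u)\le\frac{d\log(3\sqrt s)+(C+1)d}t=(1+o(1))\frac{d\log s}{2R}.\]
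Every unit vector has inner product at least $1-1/(2s)$ with some point of $\mathcal N$. Hence, for all $\omega\ge0$,
\[\Norm{\sum_i\omega_iX_i}\le\Bigl(1+\frac1s\Bigr)\Bigl(R_1\norm\omega_1+\norm\omega_\infty\max_{u\in\mathcal N}F(u)\Bigr).\]
Finally, convexity gives $R_1-R\le2\log L/\psi'(R)$. Since $L=sd/k$,
\[\Bigl(1+\frac1s\Bigr)R_1-R\lesssim\frac{d/k+\log s+\log(d/k)}R=o\Bigl(\frac{d\log s}{kR}\Bigr).\]
The stated bound follows.\qed

\subsection{Proof of Lemma \ref{lem:greedy}}
Put $J=j(j+1)$, $\lambda_i=2i/J$ and $\kappa=4D^2/(RJ)$, so that $\sum_{i=1}^j\lambda_i=1$. Start from $y_j=y$. For $i=j,\dots,1$, choose $u_i\in U$ with $\bk{u_i}{y_i}\ge R\norm{y_i}$, which is possible because $RB\subset\conv(U)$, and set $y_{i-1}=y_i-\lambda_iu_i$. We show by downward induction that
\[\norm{y_i}\le a_i:=\frac{Ri(i+1)}J+(\norm y-R)_++(j-i)\kappa.\]
This is clear for $i=j$. If it holds for some $i\ge1$, then
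\[\norm{y_{i-1}}^2\le\norm{y_i}^2-2\lambda_iR\norm{y_i}+\lambda_i^2D^2\le(a_i-\lambda_iR)^2+\lambda_i^2D^2.\]
Indeed, the middle expression is convex in $\norm{y_i}$, and the last inequality holds at both endpoints of $[0,a_i]$. Now $a_i-\lambda_iR=a_{i-1}-\kappa\ge Ri(i-1)/J$ and $D\ge R$, so
\[a_{i-1}^2-(a_{i-1}-\kappa)^2\ge\frac{2\kappa Ri(i-1)}J+\kappa^2\ge\frac{D^2(8i(i-1)+16)}{J^2}\ge\lambda_i^2D^2.\]
This closes the induction. The lemma follows from the case $i=0$.\qed

\subsection{Proof of Lemma \ref{lem:round}}
Start at $\lambda$, and call a coordinate \emph{active} if it lies in $(0,1/\ell)$. As long as there are four active coordinates, choose a nonzero $\xi$ supported on them that has sum zero and is annihilated by both functionals. The line through the current point in direction $\xi$ keeps these four coordinates in $[0,1/\ell]$ along a segment. Move to one of its endpoints, with probabilities that make the step have mean zero.

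Each step deactivates a coordinate, and inactive coordinates never change. The process therefore stops within $m$ steps at some $\mu\in\Delta(m)$ with $\supp\mu\subset\supp\lambda$. At most three coordinates of $\mu$ are active, and at most $\ell$ are $1/\ell$ or larger. The steps are $4$-sparse martingale differences, so by orthogonality,
\[\E\Norm{\sum_i(\mu_i-\lambda_i)Y_i}^2\le D^2\,\E\norm{\mu-\lambda}^2.\]
An initially active coordinate stays in $[0,1/\ell]$ and has mean $\lambda_i$, so its variance is at most $\lambda_i(1/\ell-\lambda_i)$.\qed

\subsection{Proof of Corollary \ref{cor:main}}\label{app:cor}
Apply Theorems \ref{thm:lower} and \ref{thm:upper} with $\eta=1/2$ and a common integer $K\ge3$, and take $C=K^3$. Let $k\le d/C$.

If $s\ge K$, then $\beta\asymp k\delta_k^2\le1$ and $\varphi(\rho\sqrt{k\beta})\asymp\min\{1,\rho k\delta_k\}$, which gives the formula for $E_k(\rho)$. If $s<K$, then $\delta_k^2\asymp1/k$, and we need only check that $E_k(0)\gtrsim1/k$. For $s\le1/K$ this is in Theorem \ref{thm:lower}. Otherwise $k'=K^2k$ satisfies $k'\le d/K$ and $K\le k'L/d\le K^3$, so $E_k(0)\ge E_{k'}(0)\gtrsim1/k$.

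If $\rho\ge\sqrt{L/d}$, then $\rho\delta_k\ge\sqrt{\log(1+s)}/k$. Thus $E_k(\rho)\gtrsim1/k$ for all $k\le d/C$. Together with Lemma \ref{lem:maurey}, this gives the formula for $S_\rho$.

Finally, $E_k(0)\asymp(L/d)f(s)$, where $f(s)=\log(1+s)/s^2$ satisfies $f(ts)\le f(s)/t$ for $t\ge1$. Put $x=L/(\eps d)$, $s_*=\sqrt{x\log(1+x)}$ and $k_*=s_*d/L$. Since $\log(1+s_*)\asymp\log(1+x)$, we have $(L/d)f(s_*)\asymp\eps$. Hence there is a universal $C'$ such that, for $k\le d/C$, we have $E_k(0)>\eps$ if $k\le k_*/C'$, and $E_k(0)\le\eps$ if $k\ge C'k_*$. Also $k_*\gtrsim1$, because $\eps\le1$ and $L\le d$. As $S_0(\eps)\le d+1$, we conclude that $S_0(\eps)\asymp\min\{d,k_*\}$.\qed

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Restricted isometry, {\cite[Theorem 5.65]{vershynin}}]\label{lem:rip}
Let $Y_1,\dots,Y_N\in\R^d$ be independent, and all standard Gaussian or all uniform on $\sqrt d\,S^{d-1}$. Let $\eta\in(0,1)$ and $1\le j\le N$, with $j\log(eN/j)\le c\eta^2d$. With probability at least $1-2e^{-c\eta^2d}$, every $j$-sparse $\xi$ satisfies
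\[(1-\eta)\sqrt d\,\norm\xi\le\Norm{\sum_i\xi_iY_i}\le(1+\eta)\sqrt d\,\norm\xi.\]
\end{lemma}

\begin{lemma}[Gordon's inequality \cite{gordon}, in the form of {\cite[Theorem 3]{toh}}]\label{lem:gordon}
Let $\Gamma\in\R^{M\times N}$, $g\in\R^M$ and $h\in\R^N$ have independent standard Gaussian entries. For every compact $\mathcal S\subset S^{N-1}$, continuous $F:\mathcal S\to\R$ and $t\in\R$,
\[\Prob\Bigl(\min_{\zeta\in\mathcal S}\{\norm{\Gamma\zeta}+F(\zeta)\}<t\Bigr)
\le2\,\Prob\Bigl(\norm g+\min_{\zeta\in\mathcal S}\{F(\zeta)-\bk h\zeta\}\le t\Bigr).\]
\end{lemma}

\begin{lemma}[Talagrand's inequality, {\cite[Theorem 7.7.1]{alon}}]\label{lem:tal}
Let $Z$ be an integer-valued function of independent variables that changes by at most one when one variable is changed. Suppose that whenever $Z\ge l\ge1$, the values of some $l$ variables already force $Z\ge l$. Then, for integers $0\le n<n'$,
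\[\Prob(Z\le n)\,\Prob(Z\ge n')\le\exp\{-(n'-n)^2/(4n')\}.\]
\end{lemma}

\begin{lemma}[Mecke formula and Harris inequality, {\cite[Theorems 4.4 and 20.4]{last}}]\label{lem:poisson}
Let $\Pi$ be a Poisson process with finite, atomless intensity $\nu$. For every nonnegative measurable $F$,
\[\E\sum_{A\subset\Pi,\ \#A=n}F(A,\Pi\setminus A)=\frac1{n!}\int\E F(\{a_1,\dots,a_n\},\Pi)\,d\nu^n(a).\]
Moreover, if $\mathcal D$ is a decreasing event and $\mathcal I$ is an increasing event, then $\Prob(\mathcal D\cap\mathcal I)\le\Prob(\mathcal D)\Prob(\mathcal I)$.
\end{lemma}

\end{document}
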